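# Random Programs as Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murfet and Troiani attach to a Turing machine the germ of a loss function on a space of noisy codes, and suggest that this singularity is typically highly degenerate. We determine the order of the degeneracy for their staged pseudo-UTM and a uniformly random machine with a fixed number $n\ge2$ of symbols and $m\to\infty$ states. The parameter space has dimension $d\asymp m^2$. The synthesis problem is to predict the state of the machine after $t$ steps on arbitrary strings over the tape alphabet, where $C\log m\le t\le m^{o(1)}$. With high probability the Hessian has rank
$$m^{\min\{2,\;(n+1+1/n)/3\}+o(1)} .$$
For two, three and four symbols this is $d^{7/12}$, $d^{13/18}$ and $d^{7/8}$, up to factors $d^{o(1)}$, and the upper bound holds for all synthesis problems and all $t$ at once. With five or more symbols the expected rank is a positive fraction of $d$. For every $n$, the local learning coefficient of the same problem has order $d$ with high probability.

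## 1 Introduction

We study how degenerate the singularity of a typical program is. The view of programs as singularities comes from Clift, Murfet and Wallbridge [CMW]. They placed Turing machine codes in a continuous space of noisy codes, so that program synthesis falls under Watanabe's singular learning theory [W]. Murfet and Troiani [MT] expressed the Taylor coefficients of the loss through error syndromes. In particular, they showed that the rank of the Hessian is the dimension of the span of the *influence functions*, which record the effect of a single error on each input.

In [MT, §1.1.3] it is claimed that typical codes are highly degenerate. The evidence given is a two-state machine, run for two steps, whose Hessian has rank 4 in dimension 30. More recently Snikkers, Salazar, Murfet and Troiani [SSMT] proved that machines with separated control paths have low-rank blocks in a related matrix of susceptibilities. We know of no earlier result on the rank for typical machines.

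In this paper we take "typical" to mean uniformly random and find the exponent of the rank. If "highly degenerate" means that the expected rank is $o(d)$, the claim holds for at most four symbols and fails from five symbols on.

Two ideas are borrowed. Hamkins and Miasnikov [HM] observed that the head of a random machine performs a random walk until a state repeats. Counting large products in a tree by extracting a Galton–Watson process is a standard method for branching random walks [B], which Devroye [D] used for products of uniform variables.

### 1.1 Overview

- Section 2 recalls the model and defines random machines.
- Section 3 computes the influence of an error in a state square.
- Section 4 proves the upper bound on the rank.
- Section 5 describes the runs of a random machine and bounds its learning coefficient.
- Section 6 proves the lower bounds on the rank.

#### 1.1.1 The Rank of a Random Machine

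Throughout we use the staged pseudo-UTM of [MT], with its lexicographic order of tuples. Let $M$ have alphabet $\Sigma$ and states $Q$, and put $n=|\Sigma|$, $m=|Q|$ and $d=nm(n+m)$.

The *full problem* of $M$ at time $t$ has inputs $x\in\Sigma^t$, and its target $y(x)\in Q$ is the state of $M$ after $t$ steps. Let $R_t$ be the rank of the Hessian at $[M]$ for this problem, and $\lambda_t$ the local learning coefficient. No problem solved by $M$ in $t$ steps has larger rank. Let $R_\infty\ge R_t$ be the codimension of the common kernel of all these Hessians, for all $t$.

**Theorem 1.1.** Fix $n\ge2$ and put $\rho=(n+1+1/n)/3$. Choose the transition function and the initial state of $M$ uniformly at random, and let $m\to\infty$.

**(a)** If $n\le4$, then $\mathbb E R_\infty=O(m^\rho\log^2m)$.

Moreover there are $C,c>0$, depending only on $n$, such that the following hold when $C\log m\le t\le m^{o(1)}$.

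**(b)** $\log R_t/\log m\to\min\{\rho,2\}$ in probability.

**(c)** If $n\ge5$, then $\mathbb E R_t\ge cd$ for large $m$.

**(d)** With probability tending to one, $cd\le\lambda_t\le d/2$.

For $n=2,3,4,5$ the values of $\rho$ are $7/6$, $13/9$, $7/4$ and $31/15$.

#### 1.1.2 Origin of the Exponent

Here is the idea. When two tuples match, the UTM executes the later one. A wrong state therefore keeps its identity only while its trajectory stays later on the description tape than the true state. At each step, a uniformly distributed fraction $U$ of the wrong states passes this test.

Meanwhile the number of runs, over all inputs, grows by a factor $\rho$ per step. The number of runs on which at least one of $m$ wrong states survives is then about $m^\gamma$, where $\rho\,\mathbb E U^\gamma=1$. This gives $\gamma=\rho-1$. We show that each such run contributes about one dimension, and that the contributions of different tuples nearly add.

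## 2 Background

### 2.1 From Turing Machine to Hessian

The transition function is $\delta=(\delta_0,\delta_1,\delta_2):\Sigma\times Q\to\Sigma\times Q\times\{-1,0,1\}$. We call $j=(\sigma,q)$ a *tuple* and $\delta(j)$ its *entry*. We write $q\cdot\sigma=\delta_1(\sigma,q)$ and extend this notation to words. The alphabet contains the blank $\square$ and another symbol $A$. An input is written from the head rightwards on an otherwise blank tape.

A noisy code $w\in W$ replaces each entry by three distributions $w_j^{\rm sym},w_j^{\rm state},w_j^{\rm dir}$. The UTM scans the tuples in order and copies every matching entry to its staging tape. Thus the last match is executed, and nothing changes if there is no match. In the smooth relaxation every comparison uses independent samples.

Explicitly, let $\mathbf q$ be the distribution of the state and $\mathbf s_i$ that of the square at position $i$ relative to the head. Put
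$$\pi_{(\sigma,q)}=\mathbf s_0(\sigma)\mathbf q(q),\qquad \mu_j=\pi_j\prod_{j'>j}(1-\pi_{j'}),\qquad \mu_\varnothing=\prod_j(1-\pi_j).$$
One cycle of the encoding in [MT, Appendix C] computes
$$\begin{aligned}
\mathbf q^+&=\textstyle\sum_j\mu_jw_j^{\rm state}+\mu_\varnothing\mathbf q, &
\tilde{\mathbf s}_0&=\textstyle\sum_j\mu_jw_j^{\rm sym}+\mu_\varnothing\mathbf s_0,\\
\mathbf d&=\textstyle\sum_j\mu_jw_j^{\rm dir}+\mu_\varnothing\cdot\mathrm{Stay},\qquad &
\mathbf s_i^+&=\textstyle\sum_D\mathbf d(D)\,\tilde{\mathbf s}_{i+D},
\end{aligned}\tag{1}$$
where $\tilde{\mathbf s}_i=\mathbf s_i$ for $i\ne0$.

Let $\mathrm{err}_x(w)$ be the probability that the state after $t$ cycles on input $x$ differs from that of $M$. Put $H(w)=\mathbb E_x[\mathrm{err}_x(w)^2]$, for any distribution of full support on the inputs. The local coordinates $w_1,\dots,w_d\ge0$ at $[M]$ are the probabilities of the erroneous values. The influence functions are $g_i(x)=\partial_i\,\mathrm{err}_x([M])$.

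We use two facts from [MT, §§2–6]. They distinguish only correct from incorrect outputs, so they apply to $Q$-valued targets.

1. The Hessians of $H$ and of the average negative log-likelihood at $[M]$ have the same kernel as the matrix $(g_i(x))_{x,i}$. The local learning coefficient is the supremum of the $s$ for which $H^{-s}$ is integrable near $[M]$ in $W$, and it is at most $d/2$.
2. The polynomial $\mathrm{err}_x$ is the sum of the probabilities of the error syndromes that change the output. Each of these probabilities is a product of components of $w$. The number of such syndromes whose only error has type $i$ is $g_i(x)$.

Write $P_t$ for the matrix $(g_i(x))$ of the full problem. By (1) only the first $t$ input squares matter, so every input gives a row of $P_t$. Hence $R_t=\operatorname{rank}P_t$ is the largest rank at time $t$, and $R_\infty$ is the rank of all the $P_t$ stacked together.

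Let $g_{j,p}$ be the influence of replacing $\delta_1(j)$ by $p$, taken to be zero if $p=\delta_1(j)$. Let $P_t^j$ be the matrix with columns $g_{j,p}$, $p\in Q$.

### 2.2 Random Machines

Write $p\succ q$ if, for a given symbol, the tuple of $p$ comes after that of $q$. The law of $M$ is invariant under renaming states. We may therefore draw the table first, then give the states independent uniform *marks* $U(q)\in[0,1]$, and order them by
$$p\succ q\iff U(p)<U(q).$$

"With high probability" means with probability tending to one. Implied constants may depend on $n$.

We use Harris's inequality [H]: increasing events in independent real variables are positively correlated. We also use two standard facts about a Galton–Watson process $(Z_i)$ with bounded offspring of mean $\mu$ [AN]. If $\mu>1$, then $Z_i/\mu^i$ converges to a positive limit with positive probability. If $\mu<1$, then the total size has an exponential tail.

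## 3 Propagation of a Single Error

Let $\xi$ be a configuration with state $q$. Write $\xi=\xi_0,\xi_1,\dots$ for its run, $s_0,s_1,\dots$ for the symbols read, and $q_0,q_1,\dots$ for the states. The *trajectory* of a state $p$ along this run is $p_i=p\cdot s_0\cdots s_{i-1}$.

**Definition 3.1.** The state $p$ *survives* the word $v=s_0\cdots s_{k-1}$ if $p_i\succ q_i$ for all $i<k$. The *weight* of $v$ is $\omega(v)=\prod_{i<k}U(q_i)$.

If these $2k$ states are distinct, then $\omega(v)$ is the probability of survival given the marks of the $q_i$. Its mean is $2^{-k}$.

Run the noiseless code $[M]$ for $r$ cycles of (1), starting from distributions near $\xi$. Consider the probability of ending in a state other than $q_r$. We call its derivative at $\xi$ along a perturbation the *response* to that perturbation. Let $\alpha_r(\xi;p)$ be the response to moving mass from $q$ to $p$. By the chain rule, for the run on input $x$,
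$$g_{j,p}(x)=\sum_{i<t:\ (s_i,q_i)=j}\alpha_{t-i-1}(\xi_{i+1};p).\tag{2}$$

In the first step, moving mass of the written symbol to $\sigma$ and of the direction to $D$ perturbs the tape of $\xi_1$. Let $Y_r(\xi;\sigma,D)$ be the response to this perturbation over the remaining $r-1$ steps. Put
$$X_r(\xi)=\alpha_{r-1}(\xi_1;q)+Y_r(\xi;s_0,0),\qquad X_0(\xi)=1 .$$
For $r\ge1$, $X_r$ is the response to finding no match. Note that $Y_1=0$.

**Lemma 3.2.** Let $\ell\le r$ be maximal such that $p$ survives $s_0\cdots s_{\ell-1}$. Then
$$\alpha_r(\xi;p)=\sum_{i\le\ell}[p_i\ne q_i]\,X_{r-i}(\xi_i)+\sum_{i<\ell}Y_{r-i}\big(\xi_i;\delta_0(s_i,p_i),\delta_2(s_i,p_i)\big).\tag{3}$$

*Proof.* The cases $r=0$ and $p=q$ are clear. Otherwise move mass $\varepsilon$ from $q$ to $p$. Only the tuples $(s_0,q)$ and $(s_0,p)$ can match, so $\mu_\varnothing=\varepsilon(1-\varepsilon)$. Also $\mu_{(s_0,p)}$ equals $\varepsilon$ if $p\succ q$ and $\varepsilon^2$ otherwise. Differentiating (1) gives
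$$\alpha_r(\xi;p)=X_r(\xi)+[p\succ q]\Big(Y_r\big(\xi;\delta_0(s_0,p),\delta_2(s_0,p)\big)+\alpha_{r-1}(\xi_1;p_1)\Big).$$
Now use induction on $r$. ∎

In particular, if $p$ survives the first $r-1$ symbols and $p_r\ne q_r$, then
$$\alpha_r(\xi;p)=\beta+[p_{r-1}\succ q_{r-1}],\tag{4}$$
where $\beta$ is the right side of (3) with $\ell=r-1$.

We never need the values of $X$ and $Y$, only the data on which they depend. The *footprint* of the first $r$ steps of the run consists of the $O(r^2)$ states
$$q_i\cdot s_{i+1}\cdots s_l,\qquad q_i\cdot\sigma s_{i+1}\cdots s_l\qquad(0\le i\le l<r,\ \sigma\in\Sigma).$$

**Lemma 3.3.** The numbers $X_{r-i}(\xi_i)$ and $Y_{r-i}(\xi_i;\sigma,D)$ are determined by $\xi$ and by the entries and marks of the states in the footprint. They do not depend on the names of those states.

*Proof.* By linearity we may follow perturbations of one square, or of the state, at a time. A perturbation of a square away from the head is carried along unchanged.

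A perturbation of the head square towards $\sigma$ at time $i$ changes, to first order, only $\mu_{(s_i,q_i)}$, $\mu_{(\sigma,q_i)}$ and $\mu_\varnothing$. It perturbs the tape, and moves state mass only to $q_i\cdot\sigma$ and $q_i$. Likewise a perturbation of the state towards $p'$ perturbs the tape, and moves state mass only to $p'\cdot s_i$ and $q_i$. By induction, every state involved lies in the footprint. ∎

**Example 3.4.** Formula (3) gives $\alpha_1(\xi;p)=[q_1\ne q]+[p\succ q][p_1\ne q_1]$ for $p\neq q$. Consider the machine of [MT, §7.4], with $t=2$ and the error reject $\to$ accept in the tuple $(B,\text{reject})$. By (2), the influences on the inputs $B$, $BA$ and $BB$ are $1$, $1$ and $2$. These are the values found there by listing syndromes.

**Remark 3.5.** All states $p\prec\delta_1(j)$ have the same influence function $g_{j,p}$. By the law of large numbers, $R_\infty\le(\frac12+o(1))d$ with high probability for every $n$. So some degeneracy is always present.

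**Lemma 3.6.** $R_t\ge\frac1t\sum_j\operatorname{rank}P_t^j$.

*Proof.* Choose $R_t$ rows spanning the row space of $P_t$. At least $\operatorname{rank}P_t^j$ of them are nonzero in $P_t^j$. By (2), each row is nonzero in $P_t^j$ for at most $t$ tuples $j$. ∎

## 4 Degeneracy

Fix a state $q$. A word is *readable* if it is read from some configuration with state $q$. Let $\mathcal W_k$ be the set of readable words of length $k$ along which $q_0,\dots,q_{k-1}$ are distinct.

**Lemma 4.1.** $\mathbb E|\mathcal W_k|=O(\rho^k)$.

*Proof.* Let $k\geq1$, and fill the squares within distance $k$ of the head with uniform random symbols. A readable word that involves $K$ distinct squares is read with probability $n^{-K}$. So $\mathbb E|\mathcal W_k|$ is the expectation of $n^K$ on the event that the states are distinct.

Until a state repeats, the head follows a random walk $S_i$ with steps uniform in $\{-1,0,1\}$. We have $K=1+\max_{i,l<k}(S_i-S_l)$ and $\mathbb E\,n^{S_i-S_l}=\rho^{|i-l|}$. Therefore
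$$\mathbb E|\mathcal W_k|\le n\sum_{i,l<k}\rho^{|i-l|}=O(\rho^k).\qquad∎$$

*Proof of Theorem 1.1(a).* Here $\rho<2$. Let $V_q$ be the span, over $p\in Q$, of the functions $(\xi,r)\mapsto\alpha_r(\xi;p)$, where $\xi$ ranges over all configurations with state $q$. We bound $\dim V_q$.

Call $p\ne q$ *exceptional* if it survives a readable word, of length $k$ say, for which $q_0,\dots,q_k,p_0,\dots,p_k$ are not all distinct. For a shortest such word, $k\geq 1$ and the $2k$ states with index below $k$ are distinct.

For a fixed word, readability and this distinctness are decided without revealing the entries $(s_{k-1},q_{k-1})$ and $(s_{k-1},p_{k-1})$. These entries create a repetition with probability $O(k/m)$. Independently, the marks allow survival with probability $2^{-k}$. By Lemma 4.1,
$$\Pr(p\text{ is exceptional})\le\sum_kO\big(k(\rho/2)^k/m\big)=O(1/m).$$

To each readable word $v$ of length $k$ attach the functions
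$$[r\ge k,\ \xi\text{ reads }v]\,X_{r-k}(\xi_k),\qquad [r\ge k,\ \xi\text{ reads }v]\,Y_{r-k+1}(\xi_{k-1};\sigma,D),$$
the second kind only for $k\ge1$. There are at most $3n+1$ of them. If $p\neq q$ is not exceptional, then by (3) its function is a sum of functions attached to the words it survives. Hence
$$\dim V_q\le(3n+1)N+\#\{\text{exceptional }p\},$$
where $N$ counts the readable words survived by some nonexceptional $p\neq q$.

Each of these words lies in some $\mathcal W_k$. Condition on the table and on the marks of the $q_i$ along $v\in\mathcal W_k$. The probability that $v$ is counted is at most $\min\{1,m\omega(v)\}\le(m\omega(v))^\gamma$, for any $\gamma\in(0,1]$. Since $\mathbb E U^\gamma=1/(1+\gamma)$, the choice $\gamma=\rho-1+1/\log m$ gives
$$\mathbb EN\le m^\gamma\sum_kO\big(\rho^k(1+\gamma)^{-k}\big)=O(m^{\rho-1}\log m).$$
The same bound follows for $\mathbb E\dim V_q$.

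There are $nm(n+1)$ symbol and direction coordinates, so (2) gives
$$R_\infty\le nm(n+1)+\sum_j\dim V_{\delta_1(j)}.$$
A given state is the target of $k$ or more tuples with probability at most $n^k/k!$. So, except with probability $o(m^{-2})$, no state is the target of more than $\log m$ tuples. Since always $R_\infty\le d$, the claim follows. ∎

## 5 Runs of a Random Machine

A *frontier* is a state together with the tape to the left of the head. The squares from the head rightwards hold input that is still to be chosen. A *continuation* of a frontier is a word that the machine reads from it for some choice of that input. Continuations form a tree, which branches $n$ ways when the head is on an unread input square and does not branch otherwise.

A continuation is *complete* if it leaves the head on an unread input square, so that it leads to a new frontier. A *stride* is a complete continuation during which the head never moves to the left of its starting square. Strides depend only on the state of the frontier.

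### 5.1 Free Machines

We first consider a machine in which no state can repeat.

**Definition 5.1.** The *free machine* on a finite set of roots has one state $o\cdot v$ for each root $o$ and each word $v$. Reading $\sigma$ appends $\sigma$. The written symbols, directions and marks are independent and uniform.

Each response involves finitely many states, so it can be computed after cutting the machine off at a large depth. The law of the tree of continuations, with its marks, does not depend on the tape of the frontier.

It will be useful to thin this tree. Fix a real $\nu\in[2,n]$. At each branching, independently, allow only the first $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ symbols, so that the mean number is $\nu$. The symbols $\square$ and $A$ come first. Put $\rho_\nu=(\nu+1+1/\nu)/3$. The choice $\nu=n$ means no thinning.

**Lemma 5.2.** In a free machine, the expected number of complete continuations of length $b$ is at most $\rho_\nu^b$. The expected number of strides of length $b$ is at least $\kappa\rho_\nu^b$, where $\kappa>0$ does not depend on $b$.

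*Proof.* A sequence of directions with partial sums $S_i$ belongs to complete continuations when $S_b>S_i$ for all $i<b$. In that case the expected number of continuations realising it is $\nu^{S_b}3^{-b}$. This is $\rho_\nu^b$ times its probability for the walk that takes the step $D$ with probability $\nu^D/(3\rho_\nu)$. The first claim follows.

This walk has positive drift. So the events $\{S_i\ge0\text{ for all }i\le b\}$ and $\{S_b>S_i\text{ for all }i<b\}$ have probabilities bounded below. Both are increasing in the steps, and Harris's inequality gives the second claim. ∎

**Lemma 5.3.** Fix a small $\varepsilon>0$. With high probability as $k\to\infty$, a frontier of a free machine has at least $e^{(1-1/\rho_\nu-\varepsilon)k}$ complete continuations of length $k$ and weight at least $e^{-(1/\rho_\nu+\varepsilon)k}$.

*Proof.* Call a stride of length $b$ *heavy* if its weight is at least $e^{-b/\rho_\nu}$. The variable $-\log\omega$ is a sum of $b$ independent standard exponentials. So a stride is heavy with probability
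$$\Pr\big(\mathrm{Poisson}(b/\rho_\nu)\ge b\big)\ge e^{-b/\rho_\nu}(b/\rho_\nu)^b/b!\,.$$
By Lemma 5.2 the mean number of heavy strides is at least $\kappa e^{-b/\rho_\nu}b^b/b!$. Fix $b$ so large that this exceeds $e^{(1-1/\rho_\nu-\varepsilon/2)b}$. Concatenations of heavy strides form a Galton–Watson process, which with positive probability grows at the rate of its mean.

Now follow the run that reads $\square$ on every new input square. The head reaches infinitely many such squares. The time gaps are independent and identically distributed, and equal one with probability $1/3$. So these times visit every residue class modulo $b$ infinitely often.

At each such time, reading $A$ instead moves the head right with probability $1/3$, and this starts an independent copy of the process. Almost surely, then, every residue class contains a copy that grows at the full rate. The finite word leading to that copy changes weights by a fixed positive factor. The assertion therefore holds almost surely for all large $k$. ∎

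### 5.2 Exploration

We return to $M$ and reveal its table adaptively. To *open* a state is to reveal its $n$ entries. A state is *seen* once it is named as a successor in a revealed entry, or once we declare it so. The initial state is seen, and only seen states are opened. Unrevealed entries and uninspected marks remain independent and uniform.

Take $\nu=n$ and fix $b$ with $\kappa\rho^b\ge6$. If $n\ge5$, require also $\kappa(\rho/2)^b\ge48$. From now on strides have length $b$. Put $\theta=n^{-b}/8$.

To *expand* an unopened state $q$, open the states $q\cdot v$ with $|v|<b$ in order of length. Give up as soon as a successor is named that was already seen. Fewer than $2n^b$ successors are named, so while at most $\theta m$ states are seen we give up with probability at most $1/4$. Given success, the revealed data have the same law as in a free machine, and the states $q\cdot v$ with $|v|=b$ are distinct and unopened.

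We shall repeatedly use a *doubling principle*. Suppose that $K$ particles in turn each produce at most $n^b$ children, with conditional mean at least $3$. Then there are at least $2K$ children with probability at least
$$\max\{n^{-b},\ 1-n^{2b}/K\}.\tag{5}$$
The first bound follows from the mean and the maximum of the total. The second is Chebyshev's inequality for a martingale. By discarding surplus children, we can thus realise any generation sizes with $K_{i+1}\le2K_i$. The probability of success is bounded below if $\sum1/K_i$ is bounded, and is near one if this sum is small.

**Lemma 5.4.** There are $C_1,c_1>0$ such that the following hold for $C_1\log m\le\tau\le m^{o(1)}$ and $m^{1/2}\le K\le c_1m$.

1. There is an exploration that sees $O(K)$ new states and inspects no marks. With high probability it finds $K$ complete continuations of length $\tau$ of the initial frontier that end in distinct unopened states. All earlier states of these runs are opened.
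2. Suppose up to $\theta m/2$ states were seen beforehand, with the initial state unopened. Then such an exploration succeeds with probability bounded below, and the runs avoid those states after time zero.

*Proof.* A particle is a complete continuation ending in an unopened state. We expand that state. If this succeeds, the children are the extensions by strides. Their mean number is at least $\frac34\kappa\rho^b\ge3$.

Suppose we have $K_0$ particles of a bounded length $k_0\equiv\tau\pmod b$. There are $G=(\tau-k_0)/b$ generations to go, and $G\ge2\log_2m$ if $C_1$ is large. Use the sizes
$$K_i=\max\big\{\min\{2^iK_0,\lceil m^{1/4}\rceil\},\ \lceil2^{i-G}K\rceil\big\}.$$
Then $K_G=K$, $\sum K_i=O(K)$ and $\sum1/K_i\le2/K_0+o(1)$. If $c_1$ is small, at most $\theta m$ states are ever seen, so (5) applies.

For the second claim take $K_0=1$ and $k_0<b$. With probability bounded below, the first $k_0$ steps on blank input move right through previously unseen states.

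For the first claim, let $K_0$ be any constant. By Lemma 5.3, a large constant $k_0$ gives $K_0$ particles in a free machine with probability as near one as we wish. With high probability no state repeats within distance $k_0$ of the initial state of $M$, so the same holds in $M$. Now let $K_0\to\infty$ slowly. ∎

The last tuples of these $K$ runs have distinct targets, so they are distinct. Each is used only once in its run, since its target is unopened.

### 5.3 Learning Coefficients

*Proof of Theorem 1.1(d).* Apply Lemma 5.4 with $\tau=t$ and $K=\lfloor c_1m\rfloor$. If $j$ is the last tuple of one of these runs, on input $x$, then (2) gives $g_{j,p}(x)=1$ for every $p\ne\delta_1(j)$. So the set $F$ of coordinates with nonzero influence has at least $K(m-1)$ elements.

On $W$ all syndrome probabilities are nonnegative. Near $[M]$, a syndrome whose only error has type $i$ has probability at least $w_i/2$. Hence $H$ is bounded below there by a positive multiple of $\sum_{i\in F}w_i^2$. So $H^{-s}$ is integrable for $s<|F|/2$, and $\lambda_t\ge K(m-1)/2$. ∎

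## 6 Independence of Influence Functions

By (4), the last comparison of marks changes an influence by exactly one. We arrange that the mark in question is used nowhere else, so that it forces linear independence.

### 6.1 The Exponent

Fix $\nu\in[2,n]$ with $\rho_\nu<2$, and a small $\varepsilon>0$. Put
$$N=\lceil m^{1-\varepsilon}\rceil,\qquad k=\Big\lfloor\frac{(1-\varepsilon)\log m}{1/\rho_\nu+2\varepsilon}\Big\rfloor .$$
Take a free machine with a root $q$ and $N$ other roots, and a frontier with state $q$. Thin its continuations with parameter $\nu$. For a complete continuation $v$ of length $k$, let $\xi_v$ be the configuration whose input realises $v$ and is blank afterwards.

Let $\Phi$ be the matrix $(\alpha_{k+1}(\xi_v;p))$. Its columns are the $N$ other roots $p$. Its rows are the complete continuations of length $k$ survived by at least one of them.

**Lemma 6.1.** With high probability, uniformly in the frontier:

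1. each root survives $O(k^3)$ continuations of length at most $k+1$;
2. $\operatorname{rank}\Phi\ge m^{\rho_\nu-1-O(\varepsilon)}$.

*Proof.* The complete continuations survived by one root form a Galton–Watson tree with at most $n$ children per vertex. By Lemma 5.2 its expected size is at most $\sum_l(\rho_\nu/2)^l<\infty$. So it is subcritical, and its size has an exponential tail. As $N=e^{O(k)}$, with high probability no root survives more than $k^2$ complete continuations. A nonempty continuation is determined by its longest complete proper prefix, the next symbol and its length. This proves the first claim.

Consider a continuation counted in Lemma 5.3. Given the data in the tree of $q$, the probability that no root survives it is at most
$$\exp\big(-Ne^{-(1/\rho_\nu+\varepsilon)k}\big)\le\exp(-e^{\varepsilon k}).$$
There are at most $n^k$ words, so with high probability all these continuations are rows of $\Phi$.

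Choose a maximum matching $(v^1,p^1),\dots,(v^K,p^K)$ of rows to roots that survive them, using only the table and the marks at depth less than $k$. Since each root survives at most $k^2$ rows,
$$K\ge e^{(1-1/\rho_\nu-\varepsilon)k}/k^2\ge m^{\rho_\nu-1-O(\varepsilon)}.$$
The marks $U_i=U(q\cdot v^i)$ and $U_i'=U(p^i\cdot v^i)$ are still independent and uniform.

Condition on everything except the $U_i'$. Footprints lie in the tree of $q$. So by Lemmas 3.2 and 3.3, the mark $U_i'$ affects only the entry $(v^i,p^i)$. By (4), that entry is a constant plus $[U_i'<U_i]$.

Let $\Phi_i$ be the submatrix on the first $i$ matched rows and columns. Border a maximal nonsingular submatrix of $\Phi_{i-1}$ by the $i$th row and column. The resulting determinant is a nonconstant affine function of the new diagonal entry. Hence, given $U'_1,\dots,U'_{i-1}$, the rank increases with probability at least $\min\{U_i,1-U_i\}$. This has mean $1/4$, so $\operatorname{rank}\Phi\ge K/5$ with high probability. ∎

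The matrix $\Phi$ involves far more than $\sqrt m$ states, so it does not embed in $M$ without collisions. However, most of its rows and columns do.

**Lemma 6.2.** Suppose Lemma 5.4(1) has succeeded with $\tau=t-k-1$ and $K=N$, and let $j$ be the last tuple of one of its runs. Then, conditionally on that exploration, $\operatorname{rank}P_t^j\ge m^{\rho_\nu-1-O(\varepsilon)}$ with high probability.

*Proof.* Let $\Omega$ be the set of the $O(N)$ seen states. Take a free machine as above, with the tape of the frontier reached by this run. Define a map $h$ from its states to $Q$ by $h(q)=\delta_1(j)$, choosing all other values independently and uniformly.

Let $\mathcal S$ consist of the following free states:

- the states $p\cdot v$ and $q\cdot v$, for each column $p$ and each continuation $v$ of length at most $k+1$ that $p$ survives;
- the footprints of the rows of $\Phi$.

List the first kind by depth, and then the remaining states by depth, beginning with $q$. Every state comes after its parent. The next state in the list is determined by the data of those before it and the thinning.

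We now build the rest of $M$. Go through the list. If $h(f)$ is still unopened, open it by giving it the mark, symbols and directions of $f$, and the successors $h(f\cdot\sigma)$. None of these variables has been used before, so they are uniform and independent of the past. Fill in all remaining data independently. This gives $M$ its correct conditional law.

Call $f\in\mathcal S\setminus\{q\}$ *spoiled* if $h(f)\in\Omega$, or if $h(f)=h(f')$ for another $f'\in\mathcal S$. On unspoiled states, $h$ is injective and carries over marks and entries. Call a row spoiled if its footprint contains a spoiled state. Call a column $p$ spoiled if some $p\cdot v\in\mathcal S$ is spoiled.

Fix a free machine satisfying Lemma 6.1, and a maximal nonsingular submatrix of $\Phi$. Then $|\mathcal S|=O(Nk^5)$. Since $h$ is independent of the free machine, each state is spoiled with probability $O(m^{-\varepsilon}k^5)$. So each row and each column is spoiled with probability $o(1)$. By Markov's inequality, with high probability at most a quarter of the rows and a quarter of the columns of the submatrix are spoiled. Deleting them leaves at least half the rank.

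For an unspoiled row, the run of $M$ follows the free run and does not use $j$ again. By (2) and Lemmas 3.2 and 3.3, the remaining matrix is a submatrix of $P_t^j$. ∎

*Proof of Theorem 1.1(b).* The upper bound follows from (a) and $R_t\le d$.

For the lower bound, note that $k\le2\log m$, so Lemma 5.4 applies for a constant $C$ independent of $\varepsilon$ and $\nu$. By Lemma 6.2 and Markov's inequality, with high probability at least $N/2$ tuples $j$ have $\operatorname{rank}P_t^j\ge m^{\rho_\nu-1-O(\varepsilon)}$. Lemma 3.6 then gives $R_t\ge m^{\rho_\nu-O(\varepsilon)}/t$.

For $n\le4$ take $\nu=n$. For $n\ge5$ let $\nu$ increase to $(5+\sqrt{21})/2<5$, so that $\rho_\nu\to2$. Since $t=m^{o(1)}$ and $\varepsilon$ is arbitrary, the claim follows. ∎

### 6.2 Five or More Symbols

When $\rho>2$, a single wrong state survives a large tree of runs with positive probability. This lets us separate its influence from that of the other wrong states, with no loss of a factor $m^{o(1)}$.

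*Proof of Theorem 1.1(c).* Let $0<\eta\le\theta/4$, and fix a set $\Pi$ of $\lfloor\eta m\rfloor$ states not containing the initial state. Let $\mathcal C$ be the family of columns $g_{(\square,a),p}$ with $a,p\in\Pi$. Fix distinct $a,p\in\Pi$ and put $j=(\square,a)$.

We show that, for small $\eta$, the column $g_{j,p}$ lies outside the span of the other members of $\mathcal C$ with probability bounded below. The columns with this property are linearly independent, so this suffices. Implied constants below do not depend on $\eta$.

**Step 1: a tree that $p$ survives.** Declare $\Pi$ seen and open $a$. With probability at least $1/4$, the entry of $j$ moves right into a previously unseen state $z$. Survival now refers to runs from $z$.

A particle is a concatenation $v$ of strides that $p$ survives, with $z\cdot v$ and $p\cdot v$ unopened. We expand both states. If both expansions succeed and $U(z\cdot v)\le\frac12$, the children are the extensions that $p$ survives by strides beginning with a nonblank symbol. Otherwise there are none. Since $\Pr\big(U(p\cdot v)<U(z\cdot v)\le\frac12\big)=\frac18$, the mean number of children is at least
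$$\tfrac12\cdot\tfrac12\kappa\rho^b\cdot\tfrac18\,2^{-(b-1)}\ge3 .$$

Run $G=\lceil2\log_2m\rceil$ generations with sizes $\min\{2^i,G\}$, and keep one particle $v$, of length $k=bG$. Starting again from $v$ alone, double the population until it has size $L\asymp\log^3m$.

Finally extend each particle by $A\square^b$, opening the states on both trajectories and giving up if a seen state is named. Keep the resulting word $u$ if these $b+1$ moves are all to the right, $p$ survives $u$, and $U(z\cdot u)\in[\frac13,\frac23]$. Each word is kept with conditional probability bounded below.

By (5), with probability bounded below we obtain a set $\Lambda$ of $\Theta(L)$ words. They begin with $v$ and have a common length $r-1=O(\log m)$. Every stride used begins with a nonblank symbol, so
$$\square^b\text{ occurs in }uA\text{ only as the final segment of }u.\tag{6}$$
Call the states $p\cdot u$, for $u\in\Lambda$, the *leaves*. Their marks have not been inspected.

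Let $T$ consist of $a$, $p$ and the $O(L)$ states named in this step. Except with probability $O(L^2/m)$, the revealed entries form a forest on $T$ with roots $a$ and $p$. Also $\mathbb E|T\cap\Pi|\le2+O(\eta L)$.

**Step 2: reaching $a$.** Apply Lemma 5.4(2) with $\tau=t-r-2$ and $K=\lfloor c_1m\rfloor$, and open the $K$ final states. With probability $1-(1-\frac1{3m})^K$, one of them moves right into $a$ on reading $\square$.

We then have inputs $x_u$, for $u\in\Lambda$, whose runs reach $a$ in this way, use $j$, and read $uA$. They visit $\Pi$ only once. On the rows $x_u$, all columns of $\mathcal C$ belonging to other tuples therefore vanish. Moreover $g_{j,p'}(x_u)=\alpha_r(\xi^u;p')$, where $\xi^u$ is the configuration just after $j$ is used.

Steps 1 and 2 together succeed with probability at least some $c_2>0$ independent of $\eta$.

**Step 3: the other wrong states.** In this step we condition on Step 1 only. Write $z_i$ and $p_i$ for the trajectories of $z$ and $p$ along $v$. For $p'\in\Pi\setminus\{p\}$, follow its trajectory $p_i'$ along $v$. Stop as soon as it lies in $T$, repeats a state, reaches time $k$, or has $p_i'\prec z_i$. Call $p'$ an *intruder* if it stops in $T$.

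Suppose $p'\notin T$. Before stopping we meet only uninspected marks and unrevealed entries. Since $U(z_i)\le\frac12$ for the multiples $i<k$ of $b$, time $i$ is reached with probability at most $2^{-i/b}$. Given this, $p_i'$ is uniform for $i\ge1$.

It follows that $p'$ is an intruder with probability $O(L/m)$. The probability that it reaches time $k$, repeats a state, or stops with $p_i'=p_i$ is at most
$$m^{-2}+\sum_i2^{-i/b}\,\frac{i+1}m=O(1/m).$$
Sum over $p'$ and use Markov's inequality. Outside an event of probability $O(\eta)+o(1)$:

- there are at most $|\Lambda|/3$ intruders;
- each intruder enters $T$ at a time $i<k$, in a state other than $p_i$;
- every other $p'$ fails to survive $v$.

Next, for each intruder separately, continue its trajectory along all the words $uA$, ignoring marks. Separately again, compute the footprints of all the $\xi^u$ and the states $p\cdot uA$. Each of these computations reveals $(\log m)^{O(1)}$ entries. So with probability $1-(\log m)^{O(1)}/m$, none of its new entries names a state of $T$ or a state met earlier in that computation, including the initial part of the intruder's trajectory. As the expected number of intruders is $O(L)$, with high probability this holds for all the computations.

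Then the footprints avoid the tree of $p$, and $p\cdot uA\ne z\cdot uA$. Furthermore, along any word $uA$, an intruder follows edges of the forest after entering $T$, and never returns once it has left.

We claim that each intruder visits at most one leaf, over all these words together. Suppose it reaches a leaf by traversing the last $b$ edges of that branch. It then reads $\square^b$, so by (6) it arrives at time $r-1$. This is the depth of the leaf. It must therefore have entered $T$ at time $i$ at the ancestor of depth $i$, which is $p_i$. This was excluded. So it can visit a leaf only by entering $T$ among the last $b$ states of that branch, and its entry point then determines the leaf.

Consequently at least $2|\Lambda|/3$ leaves are visited by no intruder.

**Step 4: the last comparison.** Fix $\eta$ so small that all the events above occur together with probability at least $c_2/2$. None of them depends on the marks of the leaves. Condition on the table and on all marks except those of the unvisited leaves.

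Let $V\subseteq\mathbb R^\Lambda$ be spanned by the columns of the intruders and the vectors
$$\big(X_{r-i}(\xi_i^u)\big)_u,\qquad\big(Y_{r-i}(\xi_i^u;\sigma,D)\big)_u\qquad(i<k).$$
By Lemmas 3.2 and 3.3, the conditioning determines $V$. All the words $u$ begin with $v$, so (3) shows that the column of any $p'$ failing to survive $v$ lies in $V$. Thus $V$ contains every member of $\mathcal C$ other than $g_{j,p}$, restricted to the rows $x_u$.

We have $\dim V\le|\Lambda|/3+O(k)<2|\Lambda|/3$. So there is an unvisited leaf $p\cdot u$ whose unit vector $\mathbf e_u$ is not in $V$. By (4), moving the mark of this leaf across $U(z\cdot u)\in[\frac13,\frac23]$ changes the column $g_{j,p}$ by $\pm\mathbf e_u$. At most one of the two resulting columns lies in $V$. Hence $g_{j,p}\notin V$ with conditional probability at least $1/3$.

Summing over $a$ and $p$ gives $\mathbb ER_t\ge c_2|\Pi|(|\Pi|-1)/6$, which has order $d$. ∎

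## 7 Conclusion

For uniformly random machines on the staged pseudo-UTM, the degeneracy observed in [MT] is typical in a strong sense when there are at most four symbols. A single subspace, of codimension $m^{\rho+o(1)}$, lies in the kernel of the Hessian for every synthesis problem the machine solves. This exponent cannot be lowered, and for five or more symbols the expected rank is not $o(d)$.

The kernel we found needs no designed structure in the program. It arises because the UTM lets later tuples override earlier ones. Low rank for this UTM should therefore be compared with the random baseline before it is read as evidence of internal structure. Nor does low rank imply statistical simplicity: for the full problem, the learning coefficient stays within a constant factor of its maximum.

## Appendix A. Frequently Asked Questions

**Does the result depend on the UTM?** The proof uses the rule that the last match wins, and that the states are listed in the same order for every symbol. We make no claim about other UTMs or other smooth relaxations.

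**Why is the target a state rather than a bit?** The problems in [MT] have outputs in two designated states, but a random machine has no reason to finish in one of them. We therefore allow $Q$-valued targets, as in [CMW]. Part (a) covers two-valued problems as well. We prove the lower bounds only for the full problem.

**May inputs contain blanks?** Yes. As in [MT], inputs are strings over the whole tape alphabet. Restricting the inputs preserves (a), but may lower the exponent in (b).
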